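\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\cN{\mathcal{N}}
\newcommand\cI{\mathcal{I}}
\newcommand\Id{\mathrm{I}}
\newcommand\Rnr{\bR^{n\times r}_*}
\newcommand{\kld}[2]{\mathrm{D}_{\mathrm{KL}}\left(#1\parallel#2\right)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\spn}{span}

\title{Optimal projection of observations:\\a short proof by raising the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Giraldi, Le Ma\^{\i}tre, Hoteit and Knio stating that, in
a Gaussian linear model, the $r$ most informative linear combinations of the observations are
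defined by dominant generalized eigenvectors. The sharp bound on the mutual information is deduced
from the crude one, namely that a projection cannot create information. The crude bound is applied
to an auxiliary model, whose noise covariance is the original one multiplied by the $r$-th
eigenvalue. The only underlying inequality is $\log t\le t-1$. No optimality conditions, eigenvalue
interlacing or expansions in minors are needed, and the projection matrix is never normalized or
decomposed. The equality case yields all the optimal subspaces, including when eigenvalues are
repeated.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We are interested in compressing the observations of a Bayesian inference problem while keeping as
much information as possible on the unknown. This leads to the problem
\begin{equation*}
    \max_V \ \cI(V^T Y, X),
\end{equation*}
where $X$ is a Gaussian parameter, $Y=BX+E$ is a vector of $n$ observations corrupted by a Gaussian
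noise $E$, $V$ is an $n\times r$ matrix of rank $r$, and $\cI$ is the mutual information.

Giraldi et al.~\cite[Section~3.3]{Giraldi2018} solve this problem in their main theorem. They
express the mutual information and the posterior entropy in terms of the covariances $C_Y$ and
$C_E$, and then establish the sharp bound
\begin{equation}
    \label{eq:bound}
    \frac{\det(V^T C_Y V)}{\det(V^T C_E V)} \le \lambda_1\cdots\lambda_r,
\end{equation}
where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $C_Yv=\lambda C_Ev$. Their expressions
are obtained by matrix inversion and determinant identities. For the bound, the problem is moved to
the Stiefel manifold, a maximizer is obtained by compactness, and Lagrange multipliers show that it
spans an invariant subspace. The result is related to gradient-based reduction methods
in~\cite{Baptista2022}, and a counterpart for projections of the parameter appears
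in~\cite[Theorem~3.5]{Manohar2026}.

As a statement on matrices, Inequality~\eqref{eq:bound} goes back to the work of
Weyl~\cite{Weyl1949}, Fan~\cite{Fan1949} and Horn~\cite{Horn1950}, and shorter proofs than the one
in~\cite{Giraldi2018} are classical. After a change of variables, the claim is that
$\det(U^T\Lambda U)\le\lambda_1\cdots\lambda_r$ for $\Lambda=\diag(\lambda_i)$ and $U^TU=\Id_r$. A
first approach compares the eigenvalues $\mu_1\ge\dots\ge\mu_r$ of $U^T\Lambda U$ with those of
$\Lambda$ through the interlacing inequalities
\begin{equation*}
    \mu_i\le\lambda_i, \quad 1\le i\le r.
\end{equation*}
These are stronger than the claim and carry all of its difficulty. They are derived from the
min-max principle~\cite[Chapter~4]{HornJohnson2013}, or from a criterion on real-rooted
polynomials~\cite{Fisk2005}. A second approach uses exterior powers, or equivalently the
Cauchy-Binet expansion over the $r\times r$ submatrices $U_S$ of $U$,
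\begin{equation*}
    \det(U^T\Lambda U)=\sum_{\#S=r}\det(U_S)^2\prod_{i\in S}\lambda_i.
\end{equation*}
A third one builds an orthonormal basis of $\ran U$ whose $i$-th vector is orthogonal to the first
$i-1$ eigenvectors, and concludes with Hadamard's inequality. In each case, a tool foreign to the
inference problem has to be brought in to analyze the matrix $U$.

In this work, no such analysis is performed. We show that Inequality~\eqref{eq:bound} follows in one
line from
\begin{equation}
    \label{eq:dpi}
    0\le\cI(V^TY,X)\le\cI(Y,X),
\end{equation}
provided that these two bounds are applied to suitable auxiliary models. The closed forms and the
bounds~\eqref{eq:dpi} all come from writing one joint density in two ways, and they are proved here
as well.

The ingredients have precedents. Reading determinant inequalities off Gaussian entropies is the
method of Cover and Thomas~\cite{Cover1988}. Our auxiliary models are built by flattening a spectrum
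below its $r$-th eigenvalue. The closest use of this device that we know is the proof of the
Lidskii-Mirsky-Wielandt theorem by Li and Mathias~\cite{Li1999}, where it is combined with the
monotonicity of individual eigenvalues. It also underlies the dual description of sums of largest
eigenvalues~\cite{Alizadeh1995,Overton1993}. Finally, modifying covariances to make two Gaussian
channels comparable is the idea of channel enhancement~\cite{Weingarten2006}. Our contribution is
only their combination into the proof below, which we have not seen elsewhere.

Section~\ref{sec:model} sets up the models and gives the entropy of the posterior distributions.
The theorem is stated in Section~\ref{sec:optimality}, where the argument is explained and compared
with the earlier ones. Section~\ref{sec:conclusions} concludes. The complete proof of the theorem
consists of Appendices~\ref{proof:closed}--\ref{proof:main}, and Appendix~\ref{proof:all} treats
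the equality case.

\section{Linear Gaussian model}
\label{sec:model}

\subsection{Models}

The setting and the notation are those of~\cite{Giraldi2018}. Let $X\sim\cN(m_X,C_X)$ and
$E\sim\cN(m_E,C_E)$ be independent random vectors in $\bR^q$ and $\bR^n$, with positive definite
covariances, and let $B\in\bR^{n\times q}$ be arbitrary. For $1\le r\le n$, we write $\Rnr$ for the
set of $n\times r$ matrices of rank $r$. The full model and the model reduced by $V\in\Rnr$ are
\begin{equation}
    \label{eq:model}
    Y=BX+E \quad\text{and}\quad W=V^TY.
\end{equation}
Both vectors are Gaussian, with positive definite covariances $C_Y=BC_XB^T+C_E$ and $V^TC_YV$. The
full model is the particular case $V=\Id_n$. For symmetric matrices, $C\succeq N$ means that $C-N$
is positive semidefinite.

\subsection{Entropy of the posterior distributions}

For a random vector $Z$ with distribution $P(Z)$ and density $f_Z$, the entropy is
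$H(Z)=H(P(Z))=\bE(-\log f_Z(Z))$. If $Z\sim\cN(m,C)$ takes its values in $\bR^d$, then
$(Z-m)^TC^{-1}(Z-m)$ has mean $d$, so that
\begin{equation}
    \label{eq:gaussentropy}
    H(Z)=\frac12\log\det C+\frac d2\log(2\pi e).
\end{equation}
The mutual information is $\cI(W,X)=H(W)+H(X)-H(W,X)$. The next proposition is the first half of the
theorem of~\cite{Giraldi2018}.

\begin{proposition}
    \label{prop:closed}
    For every $V\in\Rnr$ and every $y\in\bR^n$,
    \begin{align}
        \cI(W,X)&=\frac12\log\frac{\det(V^TC_YV)}{\det(V^TC_EV)}, \label{eq:mi}\\
        H(P(X\mid W=V^Ty))&=-\cI(W,X)+\frac12\log\det C_X+\frac q2\log(2\pi e). \label{eq:entropy}
    \end{align}
\end{proposition}
\begin{proof}
    Given in Appendix~\ref{proof:closed}.
\end{proof}

\section{Optimality of the reduced basis}
\label{sec:optimality}

\subsection{Information lost by projection}

The Kullback-Leibler divergence between distributions $P_0$ and $P_1$ with positive densities $f_0$
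and $f_1$ is nonnegative, since $\log t\le t-1$ gives
\begin{equation}
    \label{eq:gibbs}
    \kld{P_0}{P_1}=-\int f_0\log\frac{f_1}{f_0}\ \ge\ \int (f_0-f_1)=0,
\end{equation}
with equality only if $P_0=P_1$. The information kept by a projection and the information lost are
both averages of such divergences. This gives the bounds~\eqref{eq:dpi}, the second of which is the
data processing inequality. In terms of covariances, they read as follows.

\begin{proposition}
    \label{prop:dpi}
    Let $C\succeq N$ be positive definite $n\times n$ matrices. For every $V\in\Rnr$,
    \begin{equation}
        \label{eq:detdpi}
        1\le\frac{\det(V^TCV)}{\det(V^TNV)}\le\frac{\det C}{\det N}.
    \end{equation}
\end{proposition}
\begin{proof}
    Given in Appendix~\ref{proof:dpi}.
\end{proof}

These inequalities are classical, see e.g.~\cite{Cover1988,Fan1955} for stronger ones. Note that the
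two bounds do not involve the reduced dimension $r$.

\subsection{Mutual information maximization and entropy minimization}

Consider the generalized eigenvalue problem
\begin{equation}
    \label{eq:eig}
    C_Yv=\lambda C_Ev.
\end{equation}
Applying $C_E^{-1/2}$ to an orthonormal eigenbasis of $C_E^{-1/2}C_YC_E^{-1/2}$ gives a basis
$Q=(v_1,\dots,v_n)$ of eigenvectors of Problem~\eqref{eq:eig}, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n>0$, such that
\begin{equation}
    \label{eq:diag}
    Q^TC_EQ=\Id_n \quad\text{and}\quad Q^TC_YQ=\diag(\lambda_1,\dots,\lambda_n).
\end{equation}
We can now state the complete result. Nothing is assumed on the rank of $B$ or on the multiplicities
of the eigenvalues.

\begin{theorem}[Giraldi et al.~\cite{Giraldi2018}]
    \label{th:main}
    The mutual information and the posterior entropy are given by Equations~\eqref{eq:mi}
    and~\eqref{eq:entropy}. Whatever the data $y$, a matrix $V\in\Rnr$ maximizes $\cI(W,X)$ if and
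    only if it minimizes $H(P(X\mid W=V^Ty))$. The optimal value is
    \begin{equation*}
        \max_{V\in\Rnr}\cI(W,X)=\frac12\sum_{i=1}^r\log\lambda_i,
    \end{equation*}
    and it is reached whenever the columns of $V$ are linearly independent eigenvectors of
    Problem~\eqref{eq:eig} for $\lambda_1,\dots,\lambda_r$.
\end{theorem}
\begin{proof}
    Given in Appendix~\ref{proof:main}.
\end{proof}

The idea is the following. The bound $\cI(W,X)\le\cI(Y,X)$ is wasteful when the signal occupies more
than $r$ directions. We therefore raise the noise covariance to $N=\lambda_rC_E$ and, in the
coordinates~\eqref{eq:diag}, lift to $\lambda_r$ the variances of the observations that fall below
this level. In the resulting model, fewer than $r$ directions carry any signal, and the crude bound
becomes sharp.

For instance, take $r=2$, $C_E=\Id_3$ and $C_Y=\diag(8,4,2)$. Applied to the original model,
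Proposition~\ref{prop:dpi} bounds the ratio in~\eqref{eq:bound} by $64$. Applied to $C=\diag(8,4,4)$
and $N=4\,\Id_3$, it gives $4^2\det C/\det N=32$, which is the optimal value.

The proof in~\cite{Giraldi2018} also shows that every maximizer spans an invariant subspace. This is
recovered, in a precise form, from the equality case of our argument.

\begin{corollary}
    \label{coro:all}
    A matrix $V\in\Rnr$ maximizes $\cI(W,X)$ if and only if
    \begin{equation*}
        \spn\{v_i;\ \lambda_i>\lambda_r\}\subset\ran V\subset\spn\{v_i;\ \lambda_i\ge\lambda_r\}.
    \end{equation*}
\end{corollary}
\begin{proof}
    Given in Appendix~\ref{proof:all}.
\end{proof}

For these matrices, the loss $\cI(Y,X)-\cI(W,X)$ equals $\frac12\sum_{i>r}\log\lambda_i$, which
gives the a priori error estimates of~\cite{Giraldi2018}. By Equation~\eqref{eq:lost} below, they
are also the minimizers of the expected Kullback-Leibler divergence between the full and the reduced
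posterior distributions, an equivalence pointed out by Baptista et
al.~\cite[Proposition~3 and Section~4.2]{Baptista2022}.

\subsection{Comparison with earlier proofs}

All the proofs use the closed form~\eqref{eq:mi} and the spectral theorem~\eqref{eq:diag}.
Table~\ref{tab:comparison} lists what each one needs in addition. If the interlacing theorem or the
Cauchy-Binet formula is granted, the corresponding proof is also very short, but the work then lies
in the quoted result. The simplification here is that there is no such result to prove. The matrix
$V$ enters as it is given, with no orthonormalization, second eigenvalue problem, dimension count
or induction, and one auxiliary covariance serves for all $V$.

\begin{table}[htbp]
    \centering
    \begin{tabular}{lp{0.62\textwidth}}
        \hline
        Proof & Additional ingredients\\
        \hline
        Giraldi et al. & Orthonormalization, compactness, derivative of $\log\det$, Lagrange
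        multipliers, structure of invariant subspaces\\
        Interlacing & Diagonalization of the reduced problem, min-max principle or a dimension count
        for each eigenvalue\\
        Cauchy-Binet & Exterior powers, or the expansion of a determinant in $\binom nr$ minors\\
        Hadamard & Inductive construction of an adapted orthonormal basis, Hadamard's inequality\\
        This work & Nonnegativity~\eqref{eq:gibbs} of the Kullback-Leibler divergence, used twice\\
        \hline
    \end{tabular}
    \caption{Ingredients of the proofs of Inequality~\eqref{eq:bound}.}
    \label{tab:comparison}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

The optimality of the dominant generalized eigenvectors has been derived from the fact that a
projection keeps a nonnegative amount of information and loses a nonnegative amount. Once the noise
is raised to the level $\lambda_r$, each of these two statements accounts for one side of the
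spectrum. The first one excludes the directions with $\lambda_i<\lambda_r$ from an optimal subspace,
and the second one forces it to contain those with $\lambda_i>\lambda_r$.

\appendix

\section{Proof of Proposition~\ref{prop:closed}}
\label{proof:closed}

Since $V$ has rank $r$, the vector $V^TE=W-V^TBX$ is a nondegenerate Gaussian vector, and it is
independent of $X$. The joint density of $(W,X)$ therefore has the two factorizations
\begin{equation}
    \label{eq:factor}
    f_{(W,X)}(w,x)=f_X(x)\,f_{V^TE}(w-V^TBx)=f_W(w)\,f_X(x\mid W=w).
\end{equation}
Let $h=\bE(-\log f_X(X\mid W))$ be the average entropy of the posterior distribution. Taking the
expectation of $-\log$ in~\eqref{eq:factor} gives $H(W,X)=H(X)+H(V^TE)=H(W)+h$, that is
\begin{equation}
    \label{eq:twoways}
    \cI(W,X)=H(W)-H(V^TE)=H(X)-h.
\end{equation}
By~\eqref{eq:factor}, $\log f_X(x\mid W=w)$ is a quadratic polynomial in $x$ whose second-degree
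part does not depend on $w$. The posterior distributions are thus Gaussian with a common covariance,
so each of them has entropy $h$. Inserting~\eqref{eq:gaussentropy} in~\eqref{eq:twoways} gives
Equations~\eqref{eq:mi} and~\eqref{eq:entropy}. \qed

\section{Proof of Proposition~\ref{prop:dpi}}
\label{proof:dpi}

In any model of the form~\eqref{eq:model}, the equality $\cI(W,X)=H(X)-h$ and its particular case
$V=\Id_n$ give
\begin{align}
    \cI(W,X)&=\bE\log\frac{f_X(X\mid W)}{f_X(X)}
    =\bE_W\,\kld{P(X\mid W)}{P(X)}, \label{eq:kept}\\
    \cI(Y,X)-\cI(W,X)&=\bE\log\frac{f_X(X\mid Y)}{f_X(X\mid W)} \notag\\
    &=\bE_Y\,\kld{P(X\mid Y)}{P(X\mid W=V^TY)}. \label{eq:lost}
\end{align}
Here we have conditioned on $W$ in~\eqref{eq:kept}, and on $Y$, which determines $W$,
in~\eqref{eq:lost}. By~\eqref{eq:gibbs}, it follows that $0\le\cI(W,X)\le\cI(Y,X)$.

Now choose the model with $X\sim\cN(0,\Id_n)$, $E\sim\cN(0,N)$ and $B=(C-N)^{1/2}$, whose
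observations have covariance $C$. By Equation~\eqref{eq:mi}, used for $V$ and for $\Id_n$, these two
inequalities are exactly~\eqref{eq:detdpi}. \qed

\section{Proof of Theorem~\ref{th:main}}
\label{proof:main}

The closed forms are Proposition~\ref{prop:closed}. By~\eqref{eq:entropy}, the sum of the posterior
entropy and of the mutual information depends neither on $V$ nor on $y$, so the two optimization
problems have the same solutions.

Set $N=\lambda_rC_E$ and define $C$ by
\begin{equation*}
    Q^TCQ=\diag(\lambda_1,\dots,\lambda_r,\lambda_r,\dots,\lambda_r).
\end{equation*}
The $i$-th diagonal entry is $\max(\lambda_i,\lambda_r)$, so Equation~\eqref{eq:diag} shows that
$C\succeq C_Y$ and $C\succeq N$. For any $V\in\Rnr$, the lower bound in~\eqref{eq:detdpi} for the
pair $(C,C_Y)$, followed by the upper bound for the pair $(C,N)$, gives
\begin{equation}
    \label{eq:chain}
    \frac{\det(V^TC_YV)}{\det(V^TNV)}
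    \le\frac{\det(V^TCV)}{\det(V^TNV)}
    \le\frac{\det C}{\det N}
    =\frac{\lambda_1\cdots\lambda_r}{\lambda_r^{\,r}}.
\end{equation}
As $\det(V^TNV)=\lambda_r^{\,r}\det(V^TC_EV)$, this is Inequality~\eqref{eq:bound}. By~\eqref{eq:mi},
we obtain $\cI(W,X)\le\frac12\sum_{i=1}^r\log\lambda_i$.

If the columns of $V$ are linearly independent eigenvectors for $\lambda_1,\dots,\lambda_r$, then
$V^TC_YV=V^TC_EV\diag(\lambda_1,\dots,\lambda_r)$, and equality holds in~\eqref{eq:bound}. \qed

\section{Proof of Corollary~\ref{coro:all}}
\label{proof:all}

We first examine the equality cases in~\eqref{eq:detdpi}, using the model of
Appendix~\ref{proof:dpi}, where $B=(C-N)^{1/2}$. If the lower bound is reached, then
\eqref{eq:kept} vanishes and $W$ is independent of $X$. Their cross-covariance $V^TB$ is zero, hence
\begin{equation}
    \label{eq:eqlow}
    \ran V\subset\ker(C-N).
\end{equation}
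If the upper bound is reached, then \eqref{eq:lost} vanishes and the two posterior distributions
coincide almost surely. So do their means, which are $BC^{-1}Y$ and $BV(V^TCV)^{-1}V^TY$ by the
usual Gaussian conditioning formula. Since $Y$ has a positive density, the two matrices acting on
$Y$ are equal. Transposing and multiplying by $B$ on the right gives
\begin{equation}
    \label{eq:equp}
    \ran\left(C^{-1}(C-N)\right)\subset\ran V.
\end{equation}

Let now $V$ be a maximizer, and let $C$ and $N$ be as in Appendix~\ref{proof:main}. Both
inequalities in~\eqref{eq:chain} are then equalities. We may apply~\eqref{eq:eqlow} to the pair
$(C,C_Y)$ and~\eqref{eq:equp} to the pair $(C,N)$. The two claimed inclusions follow, because
\begin{equation*}
    \ker(C-C_Y)=\spn\{v_i;\ \lambda_i\ge\lambda_r\},\qquad
    C^{-1}(C-N)v_i=\Big(1-\frac{\lambda_r}{\max(\lambda_i,\lambda_r)}\Big)v_i.
\end{equation*}

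Conversely, if the inclusions hold, $\ran V$ is the direct sum of
$\spn\{v_i;\ \lambda_i>\lambda_r\}$ and of a subspace of the eigenspace of $\lambda_r$. It thus has
a basis of eigenvectors for $\lambda_1,\dots,\lambda_r$. The ratio in~\eqref{eq:mi} is unchanged
when $V$ is replaced by $VM$ with $M$ invertible, so $V$ is a maximizer by Theorem~\ref{th:main}.
\qed

\end{document}
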